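# Provable limits of blind source separation of linear-quadratic separable mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind source separation (BSS) of linear-quadratic (LQ) mixtures in which every source appears as a sample. Kervazo, Gillis and Dobigeon showed that the sources can be recovered in polynomial time under a condition on their products up to order four. The model itself only contains products of order two, and we ask whether the two extra orders are needed. With two spectral bands they are not: order two gives uniqueness and a polynomial-time algorithm. With three bands or more they are: under the order-three condition there can be exponentially many solutions, and finding one is NP-hard. We then determine, up to absolute constants, what a lower-order condition achieves. If the non-linearity level is $\nu$ and the normalized order-$q$ margin is $\alpha$, the best accuracy attainable in polynomial time is of order $\nu^q/\alpha$, and for $q=2,3$ recovery becomes exact once $\alpha$ reaches order $\nu^{q-1}$. Finally, under the Exponential Time Hypothesis, exhaustive search over the sets of $r$ samples has the optimal exponent up to a constant factor, even under the order-three condition.

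## 1. Introduction

Blind source separation seeks the elementary signals, or *sources*, from which a data set was formed. In the linear mixing model, the data matrix $X\in\mathbb R^{m\times n}$ is $X=WH$. The $r$ columns of $W$ are the sources, and each column of $H$ is nonnegative and sums to at most one. The mixture is *separable* if every source is a column of $X$. If moreover no source is a mixture of the others, the sources are unique and can be found in polynomial time [1, 7]. This paper examines how much of this survives when the sources interact.

### 1.1. Separable LQ mixings

The LQ model adds the Hadamard products $w_i\odot w_j$ to the mixture. A *monomial of degree $k$* is a product of $k$ columns, repetitions allowed. Monomials with different multisets of factors count as different, even if they are equal as vectors. Let $\Pi_q(W)$ list the monomials of degrees $1,\dots,q$, and let $\mathcal C(A)$ be the convex hull of the origin and the columns of $A$. The *order-$q$ margin* is
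$$\alpha_q(W)=\min_j\ \operatorname{dist}\big(w_j,\ \mathcal C(\Pi_q(W)_{\setminus\{j\}})\big),$$
where the subscript removes $w_j$. Thus $\alpha_1\ge\alpha_2\ge\cdots$. The following is the noiseless model of [9, Section 1.3].

**Definition 1.1.** A set $\mathcal K$ of columns of $X\in[0,1]^{m\times n}$ *generates* $X$ if all columns of $X$ lie in $\mathcal C(\Pi_2(\mathcal K))$. The matrix $X$ is *$r$-LQ separable with sources $W$* if $W$ consists of $r$ columns that generate $X$ and $\alpha_2(W)>0$.

The mixture has *non-linearity level at most $\nu$* if each column has a representation whose weights on products sum to at most $\nu$. It is *bilinear* if no square $w_i\odot w_i$ is needed.

**Application (Hyperspectral imaging).** The columns of $X$ are pixels, its rows are spectral bands, and the sources are reflectance spectra, which lie in $[0,1]^m$. Products describe light scattered by two materials [5]. Separability means that each material fills at least one pixel.

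### 1.2. The gap between order two and order four

Kervazo, Gillis and Dobigeon [9] proved that their brute-force algorithm (BF) recovers $W$, even with noise, when $\alpha_4(W)>0$. Their greedy algorithm SNPALQ needs a further inequality at each iteration. Order four also appears in Deville's uniqueness theorem for bilinear mixtures without pure pixels [4]. In BF it arises because a product of two pixels has degree four in the sources.

This could be an artifact of the method, and the arXiv version of [9] points both ways. Its Section 2.2 asserts that $\alpha_2(W)>0$ suffices without noise, while its Section 3.2.2 suggests that $\alpha_4(W)>0$ is necessary. The first assertion fails in general.

**Example 1.2.** Let $x$ have twelve distinct entries in $(0,1/2]$, so that its entrywise powers $x,\dots,x^{12}$ are linearly independent. Put $y=x^2$, $z=2x-x^4$ and $X=[z,x,y]$. Both $[z,x]$ and $[z,y]$ generate $X$, since $x=(z+y\odot y)/2$.

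Both pairs have $\alpha_3>0$, as one sees by sorting exponents modulo 3. For $[z,x]$, the only monomials in class 1 are $z$ and $x$, which are independent. For $[z,y]$, only $z$ has a linear term, and the monomials $y,z^2,zy^2$ of class 2 are independent.

We therefore ask: *which order of margin makes separable LQ mixtures identifiable and tractable?* Let $\mathrm{Sep}(q)$ be the following problem. Given $r$ and a rational matrix $X$, promised to be $r$-LQ separable with $\alpha_q(W)>0$, find a generating set of at most $r$ columns.

We know of no earlier lower bound for this problem. The closest results are the NP-completeness of sparse separable NMF [11], where sources may lie inside the convex hull of the data, and the hardness of covering a set of integers by $S\cup(S+S)$ with $S$ small [3, 6]. The latter resembles LQ unmixing of the two-band pixels $(2^{-s},4^{-s})$. Neither problem carries a margin promise, and Theorem 3.1 shows that with this promise two-band instances are easy.

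### 1.3. Contributions

- We classify $\mathrm{Sep}(q)$ for every number of bands $m$ and every $q\ge2$. It is polynomial if $m\le2$ or $q\ge4$, and NP-hard otherwise. The case $q\ge4$ is due to [9]; the others are new (Corollary 3.3).
- We give matching upper and lower bounds on the attainable accuracy in terms of the margin and the non-linearity level (Theorems 3.1 and 3.4).
- We show that under the order-three condition the exponent of the running time must grow linearly with $r$ (Theorem 3.5).

### 1.4. Notation

Distances are Euclidean, and $K$ is the largest column norm of $X$. As entries lie in $[0,1]$, it is also the largest norm of a source, and it bounds the norm of every monomial. The Exponential Time Hypothesis is abbreviated ETH.

## 2. Two algorithms for separable LQ mixtures

### 2.1. Two bands

The polygon $\mathcal C(\Pi_2(W))$ may have vertices that are absent from the data. The first algorithm walks along its boundary and creates these vertices before it reaches them.

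The *lower chain* $v^0,v^1,\dots$ of a polygon lists the points that uniquely maximize $v_1-\theta v_2$ for some $\theta>0$, by increasing $\theta$. Their first coordinates strictly decrease. Exchanging the bands gives the *upper chain*.

**Algorithm 1.**

1. Let $T$ be the set of points that uniquely maximize, over $\mathcal C(X)$, some linear form with positive coefficients.
2. For $i=0,1,\dots$, compute the lower chain of $\mathcal C([X,\Pi_2(T)])$. Stop if it has no vertex $v^i$. Add $v^i$ to $T$ if it is neither zero nor a column of $\Pi_2(T)$.
3. Repeat step 2 with the upper chain, and return $T$.

### 2.2. Brute force with a known non-linearity level

Without noise, BF [9] removes duplicates and keeps a column $x$ unless
$$x=\sum_k h_kx_k+\sum_{k\le l}\beta_{kl}\,x_k\odot x_l \tag{2.1}$$
for nonnegative weights of sum at most one, with $h_k=0$ whenever $x_k=x$. This is one linear program per column.

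**Algorithm 2.** Given $\nu$ and $\delta\in(0,1]$, run the same test with two more constraints: $\sum\beta_{kl}\le\nu$, and $h_k=0$ whenever $\|x_k-x\|\le\delta K$.

Excluding nearby columns is the robust-loner idea of [1, 9].

## 3. Theoretical results

We first state the recovery guarantees, then the lower bounds, and then interpret them. Proofs are in Appendix B.

### 3.1. Recovery guarantees

**Theorem 3.1.** Let $X$ be $r$-LQ separable with sources $W$ and non-linearity level at most $\nu\le1$.

**(a)** If $m\le2$, Algorithm 1 returns $W$ in polynomial time. Hence $X$ determines $r$ and the set of sources.

**(b)** If $\alpha_4(W)>0$, or if $\alpha_q(W)>2\nu^{q-1}K$ for $q=2$ or $q=3$, then BF returns $W$, and every generating set contains $W$.

**(c)** If $\alpha_q(W)>4\nu^qK/\delta$ for some $q\in\{1,2,3\}$, the output of Algorithm 2 is within Hausdorff distance $\delta K$ of $W$.

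### 3.2. Lower bounds

**Theorem 3.2 (Three bands).** From a 3-CNF formula one can compute in polynomial time an integer $r$ and a rational matrix $X\in(0,1)^{3\times n}$ with the following properties.

1. The generating sets of at most $r$ columns are in bijection with the satisfying assignments.
2. Each has exactly $r$ columns, gives a bilinear mixture, and has $\alpha_3\ge n^{-O(1)}$.
3. For every other set $\mathcal K$ of at most $r$ columns, some column of $X$ is at distance at least $n^{-O(1)}$ from $\mathcal C(\Pi_2(\mathcal K))$.

**Corollary 3.3.** Fix $m\ge1$ and $q\ge2$. If $m\le2$ or $q\ge4$, the sources are unique and $\mathrm{Sep}(q)$ is solvable in polynomial time. Otherwise there can be $2^{\Omega(r)}$ sets of sources with $\alpha_q>0$, and $\mathrm{Sep}(q)$ is NP-hard. Unless NP = RP, it then has no randomized polynomial-time algorithm even for instances with a unique solution.

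**Theorem 3.4 (Margin and non-linearity level).** There is an absolute constant $c>0$ with the following property. Fix rationals $0<2\nu\le\delta\le1/2$. Consider $r$-LQ separable bilinear mixtures with non-linearity level at most $\nu$ and
$$\alpha_q(W)\ge c\,\nu^qK/\delta\qquad(q=1,2,3).$$
On these instances it is NP-hard to find a set of vectors within Hausdorff distance $c\delta K$ of some generating set of at most $r$ columns.

**Theorem 3.5 (Few sources).** Under ETH, there is no function $f$ for which $\mathrm{Sep}(3)$ can be solved in time $f(r)\,|X|^{o(r)}$, where $|X|$ is the bit size of $X$. This holds for bilinear mixtures with $m=O(r^6)$.

### 3.3. Interpretation

**Condition on the margin.** Put $\alpha=\alpha_q(W)/K$ with $q\le3$. Assuming P ≠ NP, Theorems 3.1 and 3.4 give the following worst-case picture, up to absolute constants.

| Margin | Best relative error in polynomial time |
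|---|---|
| $\alpha\lesssim\nu^q$ | order $1$ |
| $\nu^q\lesssim\alpha\lesssim\nu^{q-1}$ | order $\nu^q/\alpha$ |
| $\alpha\gtrsim\nu^{q-1}$, for $q=2,3$ | $0$ |

Each additional order gains one power of $\nu$, and order four removes the dependence on $\nu$. The margin that BF needs for exact recovery is optimal among polynomial-time algorithms, up to a constant factor.

**Condition on the number of sources.** Exhaustive search takes $n^r|X|^{O(1)}$ operations. By Theorem 3.5, its exponent can only be improved by a constant factor.

**Scope.** The hard instances are noiseless and use no squares, while competing solutions may use squares. The lower bounds therefore also apply to the noisy and bilinear models. They are worst-case statements, and $c$ is very small. Theorem 3.1 concerns noiseless data only.

## 4. Conclusion

Pure pixels do not by themselves make LQ unmixing identifiable or tractable. From three bands on, the order-four hypothesis of [9] cannot be lowered to order three, whatever the algorithm. A lower order suffices with two bands, or when the margin is large compared with a power of the non-linearity level. A noise analysis of Algorithm 1 is left for future work.

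## Appendix A. Known results used in the proofs

**(A1)** Satisfiability is NP-complete for formulas with at most three literals per clause in which each variable occurs in at most three clauses [12].

**(A2)** If a randomized polynomial-time algorithm solves every 3-CNF formula that has exactly one satisfying assignment, then NP = RP [13].

**(A3)** Under ETH there is $\gamma>0$ such that Subset Sum on $N$ positive integers of $O(N)$ bits cannot be solved in time $O(2^{\gamma N})$. This is the sparsification lemma [8] combined with the textbook reduction from 3-SAT.

**(A4)** Free groups are residually finite [10]. Hence some finite group $\Gamma$ has elements $g_1,\dots,g_4$ such that no nonempty reduced word of length at most 12 in the $g_i^{\pm1}$ equals the identity.

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 3.1

**(a)** If $m=1$, duplicate the row. Let $P=\mathcal C(\Pi_2(W))$. Since $\alpha_2(W)>0$, every source is a nonzero vertex of $P$ and differs from every product of two sources.

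Call a point *dominant* if it uniquely maximizes over $P$ a form with positive coefficients. Since $0\le u\odot u'\le u$ for sources $u,u'$, the face of $P$ maximizing such a form is spanned by sources. As $W\subset\mathcal C(X)\subset P$, step 1 finds exactly the dominant points, and they are sources. Every source is exposed by a form that has nonzero coefficients and is positive on it. So every source is dominant or lies on a chain of $P$.

*Claim.* If a nonzero vertex $v^i$ of the lower chain of $P$ equals $u\odot u'$ for sources $u,u'$, then $u$ is dominant or is one of $v^0,\dots,v^{i-1}$.

If $u$ is on the lower chain, the claim follows from $u_1\ge v^i_1$ and $u\ne v^i$. Suppose that $u$ is on the upper chain, exposed by $(-a',b')$ with $a',b'>0$. Let $(1,-\theta)$ expose $v^i$, and put $(a,-b)=(u'_1,-\theta u'_2)$. Since $w\odot u'\in P$ for every source $w$, the point $u$ maximizes $(a,-b)$ over $W$.

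Both forms are positive at $u$, so $au_1>bu_2\ge0$ and $b'u_2>a'u_1$. Hence $b/b'<a/a'$. For $\mu$ strictly between these ratios, the form $(a,-b)+\mu(-a',b')$ has positive coefficients, and $u$ is its unique maximizer over $W$. So $u$ is dominant, which proves the claim.

Assume inductively that, before iteration $i$, the set $T\subset W$ contains the dominant points and the sources among $v^0,\dots,v^{i-1}$. By the claim, every nonzero non-source among $v^0,\dots,v^i$ is in $\Pi_2(T)$. The polygon $\mathcal C([X,\Pi_2(T)])\subset P$ thus contains $v^0,\dots,v^i$. Its lower chain therefore begins with these points, and ends there if that of $P$ does. So $v^i$ is added exactly when it is a source not yet in $T$. The upper chain is symmetric. There are $O(r^2)$ iterations.

**(b)** A non-source satisfies (2.1) by definition. Suppose that a source $w$ satisfies (2.1), and put $\beta=\sum\beta_{kl}$. Expand each column in terms of $W$. The monomial $w$ receives a weight $1-\eta$, where $\eta>0$ and $\eta\ge\beta$. Let $\rho_q$ be the total weight of the monomials of degree greater than $q$. Then
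$$\rho_1\le\nu+\beta,\qquad\rho_2\le2\nu\beta,\qquad\rho_3\le\nu^2\beta,\qquad\rho_4=0 .$$
Subtracting $(1-\eta)w$, dividing by $\eta$ and dropping these monomials gives
$$\alpha_q(W)\le K\rho_q/\eta. \tag{B.1}$$
This contradicts each of the hypotheses. So no source satisfies (2.1), and both assertions follow.

**(c)** A column farther than $\delta K$ from all sources is discarded because of its own representation. It remains to show that every source $w$ is kept. If $w$ has weight $\theta_k$ in $x_k$, then $\|x_k-w\|\le2K(1-\theta_k)$. So if $w$ were discarded, we would have $\eta\ge\delta/2$. We would also have $\beta\le\nu$, hence $\rho_q\le2\nu^q$, and (B.1) would contradict the hypothesis. ∎

### B.2. Proof of Theorem 3.2 and Corollary 3.3

Two reductions use the following count.

**Lemma B.1.** Let $U,V$ be disjoint sets of $N\ge2$ columns each, and let $p_{uv}$, for $(u,v)\in U\times V$, be further distinct columns. Suppose that $\mathcal K$ meets every set $\{u,v,p_{uv}\}$. Then $\mathcal K$ contains at least $N$ of all these columns. If it contains exactly $N$, they form $U$ or $V$.

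*Proof.* If $\mathcal K$ omits $i\ge1$ columns of $U$ and $j\ge1$ of $V$, it contains at least $2N-i-j+ij\ge2N-1$ of the columns. Otherwise it contains $U$ or $V$. ∎

**Coordinates.** For small $\varepsilon>0$, put
$$f_1=\varepsilon^2(1,-1,0),\qquad f_2=-\varepsilon(1,1,1-\varepsilon^2),\qquad f_3=\varepsilon^4(0,0,1).$$
Their Hadamard products are
$$\begin{aligned}
f_1^2&=-\varepsilon^3f_2-(1-\varepsilon^2)f_3, & f_1f_2&=-\varepsilon f_1, & f_1f_3&=0,\\
f_2^2&=-\varepsilon f_2-(1-\varepsilon^2)f_3, & f_2f_3&=-\varepsilon(1-\varepsilon^2)f_3, & f_3^2&=\varepsilon^4f_3 .
\end{aligned}$$
Write vectors as $\mathbf 1+u_1f_1+u_2f_2+hf_3$. The coordinates $(u,h)$ of our columns will be polynomials in $\varepsilon$. The *signature* of such a vector is the value at $\varepsilon=0$ of $(u_1,u_2,d)$, where $d=-2h-\|u\|^2$. Its second entry is the *height*.

At $\varepsilon=0$, the product of $(u,h)$ and $(u',h')$ is $(u+u',\,h+h'-u\cdot u')$. Hence **signatures add under $\odot$**. This is the lifting used for power diagrams [2].

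**An additive pattern.** Let
$$A_+=\{-5,4\},\quad A_-=\{-14,1,7,13\},\quad A=A_+\cup A_-,\quad B=\{-10,-4,2,5,8,11\}.$$
We use four facts.

- Each $b\in B$ lies in $A_++A_-$. In increasing order, the sums are $4-14$, $-5+1$, $-5+7$, $4+1$, $-5+13$, $4+7$.
- Each $a\in A$ is a sum of two distinct elements of $B$. In increasing order, the sums are $-10-4$, $-10+5$, $-4+5$, $-4+8$, $2+5$, $5+8$.
- The elements of $A$ are $1$ modulo 3, and those of $B$ are $2$ modulo 3.
- If $a\in A$, $b\in B$ and $a+b=0$, then $a\in A_+$.

**The columns.** Each literal $\ell$, positive or negative, has columns $x_{\ell,a},z_{\ell,a}$ for $a\in A$, and $y_{\ell,b}$ for $b\in B$. The following sets of columns are called *tests*:

- for each variable $\ell$, all pairs $\{x_{\ell,a},x_{\neg\ell,a'}\}$ and all pairs $\{y_{\ell,b},y_{\neg\ell,b'}\}$;
- for each clause, the set of the columns $x_{\ell,1}$ of its literals.

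Number the literals and tests from $1$ to $D$. Put $t_i=\sum_{k=0}^{119}(iM)^k$ with $M=120D^{120}$. These integers satisfy no nontrivial integer relation $\sum\lambda_it_i=0$ with $\sum|\lambda_i|\le120$. Indeed, successive reductions modulo $M$ give $\sum_i\lambda_ii^k=0$ for all $k<120$, and a Vandermonde determinant gives $\lambda=0$.

Each vector will have an integer *label* and an *offset*, both additive under $\odot$. Its signature is $(L\cdot\text{label},0,0)+\text{offset}$, where $L$ is a large absolute constant.

| Vector | Definition | Label | Offset |
|---|---|---|---|
| $x_{\ell,a}$, $a\in A_\pm$ | coordinates independent of $\varepsilon$ | $at_\ell$ | $(\pm16,4,0)$ |
| $y_{\ell,b}$ | $x_{\ell,a}\odot x_{\ell,a'}$, with $b=a+a'$ as above | $bt_\ell$ | $(0,8,0)$ |
| $z_{\ell,a}$, $a\in A_\pm$ | $(5x_{\ell,a}-y_{\ell,b}\odot y_{\ell,b'})/4$, with $a=b+b'$ as above | $at_\ell$ | $(\pm20,1,-125)$ |
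| $\sigma_\tau$, $\tau$ a test | coordinates independent of $\varepsilon$ | $t_\tau$ | $(0,1,0)$ |

For the third row, note that $u$ and $\|u\|^2+d$ are affine coordinates, so $d=(5\cdot272-256)/4-401=-125$.

The vectors $\sigma_\tau$ are auxiliary. The columns of $X$ are all the $x$'s, $y$'s and $z$'s, together with
$$p_\tau=\sigma_\tau\odot\bigodot_{v\in\tau}v,\qquad s_{\tau,v}=\sigma_\tau\odot\bigodot_{v'\in\tau\setminus\{v\}}v'\quad(v\in\tau).$$
Let $r$ be the number of $z$'s and $s$'s, plus twelve times the number of variables.

The coefficients of a column's label have absolute sum at most 29. So equality between the label of a column and that of a monomial of degree at most three can be read coefficient by coefficient in the $t_i$.

The coordinates of these monomials are polynomials in $\varepsilon$ of bounded degree, with coefficients of size $D^{O(1)}$. Take $\varepsilon=D^{-C}$ for a large constant $C$. Each entry of a column is $1-\varepsilon\cdot\text{height}+O(\varepsilon^2D^{O(1)})$, and all heights are at least 1. Thus $X\in(0,1)^{3\times n}$.

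**Lemma B.2.** Let $v$ be a column and $S$ a set of monomials of degree at most three in the columns of $X$. Let $S_v$ consist of those with the same label as $v$. Suppose that one of the functions
$$u_2,\qquad-u_2,\qquad u_1-2u_2,\qquad\|u-(0,27)\|^2+d,$$
evaluated on offsets, is strictly smaller at $v$ than at every member of $S_v$. Then $\operatorname{dist}(v,\mathcal C(S))\ge D^{-O(1)}$.

*Proof.* Offsets are bounded integer vectors. So there is a bounded $o\in\mathbb Z^2$ such that $\|u-o\|^2+d$ is smaller by at least 1 at the offset of $v$ than at each offset from $S_v$. In the first three cases, take for $o$ a large negative multiple of the gradient.

Put $O=(L\cdot\text{label}(v),0)+o$, and consider the affine function $\Phi=-2h-2u\cdot O+\|O\|^2$. On signatures it equals $\|u-O\|^2+d$. For large $L$, it therefore exceeds its value at $v$ by at least 1 on all of $S$. For large $C$, a gap of $1/2$ remains at the actual value of $\varepsilon$. The origin has coordinates $(0,\varepsilon^{-1},-\varepsilon^{-2})$, so the gap holds there too. The gradient of $\Phi$ in the standard basis has norm $D^{O(1)}$. ∎

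We say that $v$ is *separated* from $S$ when Lemma B.2 applies.

**Forced columns.** The column $z_{\ell,a}$ has height 1, and every other monomial with its label is higher. A monomial with the label of $s_{\tau,v}$ has exactly one factor among $p_\tau$ and the $s_{\tau,v'}$. The $s_{\tau,v'}$ have equal heights and distinct labels, and $p_\tau$ is higher. So $s_{\tau,v}$ is also strictly lowest for its label. Each $z$ and each $s$ is thus separated from all other monomials of degree at most three, and belongs to every generating set.

**From generating sets to assignments.** Let $\mathcal K$ generate $X$, with $|\mathcal K|\le r$.

The monomials of degree at most two with the label of $p_\tau$ are $p_\tau$, the products $s_{\tau,v}\odot v$, and the lower products obtained by replacing $v=x_{\ell,a}$ with $z_{\ell,a}$. So $\mathcal K$ contains $p_\tau$ or a member of $\tau$, since otherwise $p_\tau$ is separated from $\Pi_2(\mathcal K)$.

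By Lemma B.1 and the value of $r$, the set $\mathcal K$ contains no $p_\tau$. For each variable, it contains exactly the six $x$'s of one literal and the six $y$'s of one literal.

These two literals differ. Otherwise the opposite literal $\ell$ has only its $z$'s in $\mathcal K$. By residues modulo 3, the only member of $\Pi_2(\mathcal K)$ with label $at_\ell$ is then $z_{\ell,a}$, and $x_{\ell,a}$ is separated.

Declare $\ell$ true when its $x$'s are in $\mathcal K$. The clause tests show that this assignment satisfies the formula. Every exclusion above came from Lemma B.2, so property 3 holds as well.

**From assignments to generating sets.** Given a satisfying assignment, let $W$ consist of the $z$'s, the $s$'s, the $x$'s of the true literals and the $y$'s of the false ones. The identities
$$y=x\odot x',\qquad x=\tfrac45z+\tfrac15\,y\odot y',\qquad p_\tau=s_{\tau,v}\odot v$$
show that $W$ generates $X$ without squares.

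It remains to separate each $x$ and $y$ in $W$ from the other members of $\Pi_3(W)$. A member with label $at_\ell$ or $bt_\ell$ has no factor $s$ and at least one factor belonging to $\ell$. Its other factors have labels summing to zero. So either there are none, or they form a pair $z_{\ell',a'}\odot y_{\ell',-a'}$ with $\ell'$ false and $a'\in A_+$. Such a pair has offset $(20,9,-125)$.

*Let $\ell$ be true.* By residues, a member with label $at_\ell$ has exactly one factor belonging to $\ell$, namely $x_{\ell,a}$ or $z_{\ell,a}$. Replacing $x_{\ell,a}$ with $z_{\ell,a}$ changes $u$ by $(\pm4,-3)$, and a pair adds $(20,9)$. Each change strictly increases $u_1-2u_2$. Hence $x_{\ell,a}$ is separated.

*Let $\ell$ be false.* By residues, any member with label $bt_\ell$ other than $y_{\ell,b}$ has the form $z\odot z'$ or $z\odot y\odot y'$. The function $\|u-(0,27)\|^2+d$ equals $361$ at $y_{\ell,b}$. It is at least $625-250=375$ at $z\odot z'$, and equals $400+100-125=375$ at $z\odot y\odot y'$. Hence $y_{\ell,b}$ is separated. ∎

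**Proof of Corollary 3.3.** The positive part is Theorem 3.1(a,b). For $m>3$, repeat a row of the matrix in Theorem 3.2. A proposed solution can be checked by linear programming, so an algorithm for $\mathrm{Sep}(2)$ or $\mathrm{Sep}(3)$ decides 3-SAT. A formula with $N$ variables and no clauses gives $2^N$ solutions with $r=O(N)$. The last assertion follows from (A2). ∎

### B.3. Polynomial columns

In the remaining constructions, each column is a polynomial $g-Q$. Here $g\neq0$ is a linear form and $Q$ a quadratic form, both with nonnegative coefficients. We call the column an *anchor* if $Q\ne0$, and *linear* otherwise.

Bands are evaluation points, so $\odot$ is the product of polynomials. For $N$ indeterminates we use the $O(N^6)$ points $\frac14\mathbf 1+\frac1{24}e$, where $e\in\mathbb Z_{\ge0}^N$ and $\sum e_i\le6$. They lie in $[1/4,1/2]^N$, and evaluation on this standard interpolation grid is injective on polynomials of degree at most six. Every linear functional on these polynomials is therefore a linear form in the bands.

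**Lemma B.3.**

(i) A product of two or more columns has no linear part, and its quadratic part has nonnegative coefficients.

(ii) If a linear column is a nonnegative combination of members of $\Pi_2(X)$, no product with an anchor as a factor has positive weight.

*Proof.* Part (i) is immediate. The cubic part of $(g-Q)(g'-Q')$ is $-gQ'-g'Q$. Its coefficients are nonpositive, and it is nonzero if a factor is an anchor. Such terms cannot cancel. ∎

Fix $\Gamma$ as in (A4). The *$+$children* of $a\in\Gamma$ are $(ag_1,ag_2)$, and its *$-$children* are $(ag_3,ag_4)$. We use the following property.

**(T)** Among the elements $aw$, where $w$ is a word of length at most five in $g_1,\dots,g_4$ without inverses, different words give different elements. Two of them form a pair of children only if their words are $(w_0g_1,w_0g_2)$ or $(w_0g_3,w_0g_4)$.

Indeed, a relation such as $wg_1^{-1}g_2=w'$ has length at most 12, so it holds in the free group. In particular, a pair of children determines its parent and its sign.

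### B.4. Proof of Theorem 3.4

**The columns.** Take a formula as in (A1) in which every variable occurs. Put $\lambda=\nu/\delta\le1/2$. For each variable and each $a\in\Gamma$, introduce indeterminates $\xi_a^\pm$ and columns
$$x_a^\pm=\frac{(1-\delta)\xi_a^\pm+\xi_a^\mp}{2-\delta},\qquad z_a^\pm=2\xi_a^\pm-2\lambda\,x_b^\pm x_{b'}^\pm,$$
where $(b,b')$ are the $\pm$children of $a$. Then
$$x_a^\mp=(1-\delta)x_a^\pm+\tfrac\delta2z_a^\pm+\nu\,x_b^\pm x_{b'}^\pm, \tag{B.2}$$
with total weight at most one.

The tests are all pairs $\{x_a^+,x_{a'}^-\}$ within a variable, and one set per clause. A clause's set contains $x_1^+$ for each variable occurring positively in it, and $x_1^-$ for each variable occurring negatively. For each test $\tau$ and each $v\in\tau$, introduce indeterminates $\pi_\tau,\sigma_{\tau,v}$ and columns
$$\nu\pi_\tau,\qquad\sigma_{\tau,v},\qquad s_{\tau,v}=2\pi_\tau-\sigma_{\tau,v}\,v .$$
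Then
$$\nu\pi_\tau=\tfrac\nu2s_{\tau,v}+\tfrac\nu2\sigma_{\tau,v}\,v. \tag{B.3}$$
Let $r$ be the number of anchors and $\sigma$'s, plus $|\Gamma|$ times the number of variables.

**The bands.** Use one block of bands per clause. It is the grid of Section B.3 in the indeterminates of that clause, of its variables and of their pair tests. All other indeterminates are set to zero, so all other columns vanish on the block.

Entries lie in $[0,1]$, blocks have bounded size, and each column meets at most three blocks. Hence $K=\Theta(1)$. A functional with bounded coefficients on the polynomials of degree at most six in one block is a linear form of bounded norm. All these bounds are independent of $\nu$, $\delta$ and the formula.

**Generating sets.** Each anchor has a quadratic term that occurs in no other column and has coefficient at most $-\lambda/2$. Each $\sigma$ is the only column containing its linear term. By Lemma B.3(i), these columns are at distance $\Omega(\lambda)$ from the hull of the origin and all other members of $\Pi_3(X)$. So they lie in every generating set $\mathcal K$.

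If $\nu\pi_\tau\notin\mathcal K$, its representation uses some $s_{\tau,v}$. Apply Lemma B.3(ii) in a block containing $\tau$. The term $\sigma_{\tau,v}v$ must be cancelled by products of linear columns. The linear columns are linearly independent, so $v\in\mathcal K$.

If $|\mathcal K|\le r$, Lemma B.1 now shows that the remaining columns of $\mathcal K$ are, for each variable, all the $x^+$'s or all the $x^-$'s. These signs satisfy the formula. Conversely, by (B.2) and (B.3), a satisfying assignment gives a generating set $W$ of size $r$, with a bilinear mixture of level at most $\nu$.

**Margins.** By symmetry it suffices to treat a source $x_a^+$. Within its variable, use $x_b=x_b^+$ and $v_b=\xi_b^+$ as indeterminates. This change and its inverse have bounded coefficients. With $y_b=(1-\delta)x_b+\delta v_b$,
$$\tfrac12z_b^+=v_b-\lambda x_{bg_1}x_{bg_2},\qquad\tfrac12z_b^-=(2-\delta)x_b-(1-\delta)v_b-\lambda y_{bg_3}y_{bg_4}.$$
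Let $\langle\cdot,\cdot\rangle$ be the inner product of coefficient vectors. By these formulas, the polynomial
$$R_b=\lambda v_b+x_{bg_1}x_{bg_2}-\frac{x_{bg_3}x_{bg_4}}{1-\delta}$$
is orthogonal to every source.

Let $(b,b')$ be the $-$children of $a$. Put $E_1=x_bx_{b'}$, $E_2=R_bx_{b'}$, $E_3=R_bR_{b'}$, and
$$F_q=\frac{\lambda^q\delta^{q-1}(1-\delta)^{3-q}}{2-\delta}\,x_a+E_q .$$
The coefficients of $F_q$ are bounded, and $\langle F_q,x_a\rangle\ge\nu^q/(8\delta)$. We claim that $F_q$ is orthogonal to every other member of $\Pi_q(W)$.

The only other source sharing a term with $F_q$ is $z_a^-$, and there the two contributions cancel. Now consider a product of at least two sources, and choose one term from each factor so as to obtain a term of $E_q$. Each chosen term is a single indeterminate or involves a pair of children. By (T), the only such pair joining the two factors of $E_q$ is $(b,b')$. That pair would leave nothing for the other sources. So the inner product is a sum, over splittings of the sources into two nonempty groups, of the product of their inner products with the two factors of $E_q$. As there are at most $q$ sources, in each splitting a single source is paired with $R_b$ or $R_{b'}$. Every summand is therefore zero, and $\alpha_q(W)=\Omega(\nu^q/\delta)$.

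Finally, the coefficient of $\xi_1^-$ shows that $x_1^+$ is at distance $\Omega(\delta)$ from every other column. For small $c$, an approximation within $c\delta K$ of a generating set of at most $r$ columns thus reveals a satisfying assignment. ∎

### B.5. Proof of Theorem 3.5

Take a Subset Sum instance as in (A3), with total sum $M$ and target $T\le M$. Split its integers into $k\ge2$ nearly equal groups, and let $S_i$ be the set of subset sums of group $i$. We must decide whether $\sum_is_i=T$ for some $s_i\in S_i$.

**A curve of candidates.** Put $\varepsilon=1/(20M^3)$ and
$$p(t)=\big(\tfrac13-\varepsilon t-\varepsilon t^2,\ \tfrac13+\varepsilon t,\ \tfrac13+\varepsilon t^2\big),\qquad p^\pm(t)=p(t)+M^2\big(p(t\pm1)-p(t)\big).$$
The entries of $p$ form a basis of the polynomials of degree at most two. The Bernstein coefficients of $p$ and $p^\pm$ on $[0,M]$ are positive vectors with sum one. For integers $s,t\in[0,M]$ and $e=t-s$, Lagrange interpolation gives the convex combination
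$$p(t)=\Big(1-\frac{e^2}{M^2}\Big)p(s)+\frac{e(e+1)}{2M^2}\,p^+(s)+\frac{e(e-1)}{2M^2}\,p^-(s). \tag{B.4}$$

Put $\kappa=\varepsilon/(32k)$, and define $\omega^\pm\in\mathbb R^3$ by $\omega^\pm\cdot p(t)=\frac12\pm\kappa(kt-T)$. Its entries are within $1/32$ of $1/2$.

**The columns.** A *cell* is a pair $(i,a)$ with $i\le k$ and $a\in\Gamma$. Each cell has indeterminates $\xi_a=(\xi_{a,1},\xi_{a,2},\xi_{a,3})$, $\beta_a^\pm$ and $\eta_a^\pm$, where we suppress $i$. Write $x_a(t)=p(t)\cdot\xi_a$. The cell has the following columns:

- the *candidates* $x_a(s)$ for $s\in S_i$;
- for each sign, five *selector anchors*, namely the degree-four Bernstein coefficients on $[0,M]$ of
$$Z_a^\pm(t)=2p^\pm(t)\cdot\xi_a-x_b(t)x_{b'}(t),$$
where $(b,b')$ are the $\pm$children of $a$;
- the columns $\beta_a^\pm$ and $\eta_a^\pm/2$;
- the *reading anchors* $z_{a,j}^\pm=(\eta_a^\pm-\xi_{a,j}\beta_a^\pm/2)/\omega_j^\pm$ for $j=1,2,3$.

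Add two global columns $G^\pm$, the averages of $\eta^\pm$ over the $k$ cells $(i,1)$. Evaluate all columns on the grid of Section B.3; their entries lie in $[0,1]$. Each cell has 16 anchors and two $\beta$'s. Put $r=19k|\Gamma|$, so that $m=O(r^6)$.

**Forced columns.** Each $\beta$ has its own linear term, and each reading anchor has its own quadratic term. The five selector anchors of a given cell and sign have quadratic parts $-\xi_b^{\mathsf T}Q_j\xi_{b'}$, and no other column has such terms. The matrices $Q_j$ are linearly independent and have entry sum one. So a small perturbation of the all-ones matrix has positive entries and a strictly largest inner product with any prescribed $Q_j$.

By Lemma B.3(i), each anchor and each $\beta$ is therefore outside the hull of the origin and the other members of $\Pi_3(X)$.

**From sums to generating sets.** Suppose that $\sum s_i=T$. Let $W$ consist of the forced columns and the candidate $x_a(s_i)$ in each cell $(i,a)$.

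For $s=s_i$, the form $p^\pm(s)\cdot\xi_a$ is the average of $x_b(s)x_{b'}(s)$ and $Z_a^\pm(s)$. The latter is a convex combination of selector anchors. So (B.4) generates all candidates. Moreover,
$$\eta_a^\pm=\tfrac12x_a(s)\beta_a^\pm+\sum_jp_j(s)\,\omega_j^\pm z_{a,j}^\pm, \tag{B.5}$$
with total weight $1\pm\kappa(ks-T)$. This generates $\eta_a^\pm/2$. It also generates $G^\pm$, with total weight $1\pm\kappa(\sum s_i-T)=1$.

**From generating sets to sums.** Let $\mathcal K$ generate $X$, with $|\mathcal K|\le r$. Suppose that a cell has no candidate in $\mathcal K$. By Lemma B.3(ii), its reading anchors cannot be used to represent a linear column, because their quadratic terms cannot be cancelled. So both columns $\eta_a^\pm/2$ are in $\mathcal K$. The value of $r$ then forces $\mathcal K$ to consist of the forced columns and exactly one candidate per cell.

Let $s_i$ be the choice in cell $(i,1)$. In a representation of $G^\pm$, compare the coefficients of $\eta^\pm$ and of the $\xi_j\beta^\pm$ in that cell. This shows that the terms of (B.5) occur with exactly $1/k$ times their weights in (B.5). Hence $1\pm\kappa(\sum s_i-T)\le1$ for both signs, and $\sum s_i=T$.

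**The order-three margin.** It remains to separate a selected candidate $x_a(s)$ from the other members of $\Pi_3(W)$. Define a linear form $\psi$ on $\mathbb R^3$ and symmetric bilinear maps $\mu^\pm:\mathbb R^3\times\mathbb R^3\to\mathbb R^3$ by
$$\psi(p(t))=1-\frac{(t-s)^2}{M^2},\qquad\mu^\pm\big(p(t),p(t')\big)=p^\pm(t)+p^\pm(t')-2(t-t')^2p(s).$$
Direct substitution gives $\psi(p^\pm(s))=0$ and
$$\psi\Big(\mu^\pm\big(p(s+e),p(s)\big)\Big)=-\frac{e^2}{M^2}\mp2e-2e^2. \tag{B.6}$$
This is zero at $e=0$ and negative at $e=\pm1$.

Consider binary trees with root $a$ and at most six leaves, in which each internal node has a sign and the corresponding pair of children. By (T), the set of leaves determines the tree. Define a functional $\Phi$ on polynomials of degree at most six as follows. For a term $\prod_b\xi_{b,j_b}$ taken over the leaves of such a tree, place the $j_b$-th unit vector at leaf $b$, combine children using $\mu^\pm$, and apply $\psi$ at the root. Set $\Phi=0$ on all other terms.

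Let $f$ be a term of degree at most four, and let $(b',b'')$ be the $\pm$children of some $b$. By (T), $\xi_{b,j}f$ comes from a tree exactly when $\xi_{b',j'}\xi_{b'',j''}f$ does, and the second tree is obtained by splitting the leaf $b$ of the first. Since $\mu^\pm(p(t),p(t))=2p^\pm(t)$, we get $\Phi(Z_b^\pm(t)f)=0$ for every $t$.

So $\Phi$ vanishes on each member of $\Pi_3(W)$ that has a selector anchor as a factor. It also vanishes if a factor is a reading anchor or a $\beta$, or belongs to another group $i$.

What remains are products of at most three selected candidates. On these, $\Phi$ is zero unless their cells are the leaves of a tree.

- One leaf gives $x_a(s)$ itself, with value $1$.
- Two leaves give $2\psi(p^\pm(s))=0$.
- Three leaves give $2\psi\big(\mu^\pm(p^{\pm'}(s),p(s))\big)$ for two signs $\pm,\pm'$. This is $2M^2$ times (B.6) at $e=\pm'1$, and is negative.

Hence $\alpha_3(W)>0$.

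**Running time.** For fixed $k$, the instance has size $2^{N/k}N^{O(1)}$, and $r=O(k)$. An algorithm running in time $f(r)|X|^{o(r)}$, followed by a check of its output, would solve Subset Sum in time $O(2^{\gamma N})$ once $k$ is large enough. This contradicts (A3). ∎

## References

[1] S. Arora, R. Ge, R. Kannan and A. Moitra, *Computing a nonnegative matrix factorization—provably*, SIAM J. Comput. 45 (2016).

[2] F. Aurenhammer, *Power diagrams: properties, algorithms and applications*, SIAM J. Comput. 16 (1987).

[3] L. Bulteau, G. Fertin, R. Rizzi and S. Vialette, *Some algorithmic results for [2]-sumset covers*, Inform. Process. Lett. 115 (2015).

[4] Y. Deville, *From separability/identifiability properties of bilinear and linear-quadratic mixture matrix factorization to factorization algorithms*, Digital Signal Processing 87 (2019).

[5] N. Dobigeon, J.-Y. Tourneret, C. Richard, J. C. M. Bermudez, S. McLaughlin and A. O. Hero, *Nonlinear unmixing of hyperspectral images: models and algorithms*, IEEE Signal Process. Mag. 31 (2014).

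[6] I. Fagnot, G. Fertin and S. Vialette, *On finding small 2-generating sets*, COCOON 2009.

[7] N. Gillis, *Successive nonnegative projection algorithm for robust nonnegative blind source separation*, SIAM J. Imaging Sci. 7 (2014).

[8] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63 (2001).

[9] C. Kervazo, N. Gillis and N. Dobigeon, *Provably robust blind source separation of linear-quadratic near-separable mixtures*, arXiv:2011.11966 (2020). Section numbers refer to this version.

[10] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*, Springer, 1977.

[11] N. Nadisic, A. Vandaele, J. E. Cohen and N. Gillis, *Sparse separable nonnegative matrix factorization*, arXiv:2006.07553 (2020).

[12] C. A. Tovey, *A simplified NP-complete satisfiability problem*, Discrete Appl. Math. 8 (1984).

[13] L. G. Valiant and V. V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci. 47 (1986).
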